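\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb, mathtools, braket}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\Ex}{\mathop{\bf E\/}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\weyl}{\mathrm{Weyl}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
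\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ketbra}[2]{\ket{#1}\!\!\bra{#2}}

\title{Sample-Optimal Tolerant Testing of Stabilizer States\\ with Mixed State Inputs and Arbitrary Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the sample complexity of tolerant stabilizer testing up to a universal constant. Given copies of an $n$-qubit mixed state, the task is to decide whether its stabilizer fidelity is at least $\eps_1$ or at most $\eps_2$. For all $2^{-n} \leq \eps_2 < \eps_1 \leq 1$, we show that
\[
\Theta\left(\frac{\eps_1(1-\eps_2)}{(\eps_1-\eps_2)^2}\cdot\frac{\log^2(2/\eps_1)}{\min\{\log(2/\eps_1),\ \log(2\eps_1/\eps_2)\}}\right)
\]
copies are necessary and sufficient. Our tester runs in time linear in $n$, polynomial in $1/(\eps_1-\eps_2)$, and quasipolynomial in $1/\eps_1$. Earlier testers with sample complexity independent of $n$ needed either $\eps_1$ close to $1$ or $\eps_2 \leq \eps_1^{C}$ for a large constant $C$. As a corollary, estimating stabilizer fidelity to additive error $\eps$ takes $\Theta(1/\eps^2)$ copies, the same as estimating fidelity with one known state.
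\end{abstract}

\section{Introduction}

A tolerant tester \cite{PRR06} has to accept every input that is close to a target class and reject every input that is far from it. When the class consists of the $n$-qubit stabilizer states, closeness is measured by the \emph{stabilizer fidelity}
\[
\calF(\rho) \coloneqq \max_{\ket\phi \text{ stabilizer}} \braket{\phi|\rho|\phi},
\]
and the task is the following.

\begin{problem}\label{prob:main}
Let $0 \leq \eps_2 < \eps_1 \leq 1$. An unknown $n$-qubit mixed state $\rho$ satisfies either $\calF(\rho) \geq \eps_1$ or $\calF(\rho) \leq \eps_2$. Using copies of $\rho$, accept in the first case and reject in the second, with probability at least $2/3$.
\end{problem}

For pure inputs, Gross, Nezami, and Walter \cite{GNW21} solved the case $\eps_1 = 1$ with a number of copies independent of $n$, and \cite{GIKL24} extended their analysis to $\eps_2 < (4\eps_1^6-1)/3$. Small values of $\eps_1$ were reached in \cite{AD24,ABD24,BvDH24,MT24} by way of the polynomial Freiman--Ruzsa theorem \cite{GGMT25}, at the price of a polynomial gap between the thresholds. For example, \cite{BvDH24} uses $O(\eps_1^{-12})$ copies provided that $\eps_2 \leq c\,\eps_1^{672}$ for a constant $c>0$.

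Iyer and Liang \cite{IL24} carried these results over to mixed inputs. They measure a six-copy statistic $\eta$ and prove that $\eta \geq \calF(\rho)^6$ and $\calF(\rho) \geq \Omega(\eta^{1089})$. This solves Problem~\ref{prob:main} with $O(\eps_1^{-12})$ copies and $O(n\eps_1^{-12})$ time when $\eps_2 \leq c\,\eps_1^{6534}$. The recent survey \cite[Section 2.2]{BCDG26} names the polynomial gap as the main limitation of this line of work.

Arbitrary gaps have so far been handled by learning a nearby stabilizer state, and the number of copies then grows with $n$. Stabilizer bootstrapping \cite{CGYZ24} estimates $\calF(\rho)$ to within $\eps$ using $n (1/\eps)^{O(\log(1/\eps))}$ copies and $n^3(1/\eps)^{O(\log(1/\eps))}$ time. The same paper proves a lower bound of $\Omega(1/\eps)$ copies. When $\eps_1$ exceeds a fixed constant larger than $\sqrt{2/3}$, the tester of \cite{BEGMS26} uses $O(n + (1-\eps_2)/(\eps_1-\eps_2)^2)$ single-copy measurements, which is optimal in that model for $\eps_2 \geq 4/5$.

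\subsection{This Work}

We remove the gap assumption from the main theorem of \cite{IL24} and find the optimal number of copies for every pair of thresholds. All logarithms are to base $2$. Throughout, write
\[
\Delta \coloneqq \eps_1-\eps_2, \qquad \ell \coloneqq \log\frac{2}{\eps_1}, \qquad \lambda \coloneqq \min\Big\{\ell,\ \log\frac{2\eps_1}{\eps_2}\Big\}, \qquad N^\star \coloneqq \frac{\eps_1(1-\eps_2)}{\Delta^2}\cdot\frac{\ell^2}{\lambda},
\]
with $\lambda = \ell$ when $\eps_2 = 0$. Note that $1 \leq \lambda \leq \ell$. Time is counted in one- and two-qubit gates.

\begin{theorem}\label{thm:main}
Let $n \geq 1$ and $0 \leq \eps_2 < \eps_1 \leq 1$. The following hold with universal implied constants.
\begin{enumerate}
\item[(i)] Problem~\ref{prob:main} can be solved with $O(N^\star)$ copies in time $n \cdot (2/\eps_1)^{O(\log(2/\eps_1))}\cdot\poly(1/\Delta)$.
\item[(ii)] If $\eps_2 \geq 2^{-n}$, then every algorithm for Problem~\ref{prob:main} uses $\Omega(N^\star)$ copies.
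\end{enumerate}
\end{theorem}

Every state has $\calF(\rho) \geq 2^{-n}$, so part (ii) covers all cases in which there is anything to reject. The first factor of $N^\star$ is the number of flips needed to tell a coin of bias $\eps_1$ from one of bias $\eps_2$. Not knowing which stabilizer state to compare with therefore costs a factor of $\Theta(\ell^2/\lambda)$. In particular:
\begin{enumerate}
\item For $\eps_1 \leq 1/2$ and $\eps_2 \leq \eps_1^{1+c}$, with any constant $c>0$, the answer is $\Theta(\eps_1^{-1}\log(1/\eps_1))$. This improves both the exponent in the gap and the $O(\eps_1^{-12})$ copies of \cite{IL24}.
\item For $\eps_2 = \eps_1/2$, the answer is $\Theta(\eps_1^{-1}\log^2(2/\eps_1))$.
\item For $\eps_1 = \Omega(1)$, the answer is $\Theta((1-\eps_2)/\Delta^2)$, and the time is $n \cdot \poly(1/\Delta)$.
\end{enumerate}
Since $N^\star = O(1/\Delta^2)$ always, we also close the gap between the two sample bounds of \cite{CGYZ24}, and reduce the dependence of the running time on $n$ from cubic to linear.

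\begin{corollary}\label{cor:estimation}
For every $n \geq 1$ and $0<\eps \leq 1/6$, estimating $\calF(\rho)$ to within $\eps$ with probability $2/3$ takes $\Theta(1/\eps^2)$ copies. The upper bound is achieved in time $n\cdot(1/\eps)^{O(\log(1/\eps))}$.
\end{corollary}

The proof uses no additive combinatorics. Let $\Pi_s$ be the projector onto the $s$-copy states that are invariant under the stochastic orthogonal group of \cite{GNW21}. Our main technical result (Theorem~\ref{thm:one-more}) states that for every state $\sigma$ on $s$ copies, however entangled,
\begin{equation}\label{eq:intro}
\tr\big(\Pi_{s+1}(\sigma\otimes\rho)\big) \leq \calF(\rho) + 11\cdot 2^{-s/2}.
\end{equation}
Our tester looks for a large subset of its copies that passes this projection, adding one copy at a time. If $\calF(\rho) \geq \eps_1$, about an $\eps_1$ fraction of the copies are available for extending a suitable subset. If $\calF(\rho) \leq \eps_2$, then by \eqref{eq:intro} extensions soon succeed at a rate of at most about $\eps_2$.

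\begin{remark}
Two advantages of the test in \cite{IL24} are not retained. That test uses Clifford measurements on two copies at a time, whereas ours acts jointly on all copies. In its range of parameters it also runs in time polynomial in $1/\eps_1$, whereas ours is quasipolynomial.
\end{remark}

\paragraph{Related Works}
The group behind $\Pi_s$ and its action come from \cite{GNW21}. That paper also proves stabilizer de Finetti theorems, whose errors, unlike the one in \eqref{eq:intro}, grow with $n$. Bao, Helsen, and Nguyen \cite{BHN26} give a fully tolerant tester for \emph{product} states with $2^{\widetilde O(\Delta^{-5})}$ copies. They prove an analogue of our Corollary~\ref{cor:moments} for a many-copy symmetry test, using random colorings. Spectral gaps for a group acting on the copies are used to test Gaussian states in \cite{BCWW26,IOPTZ26}, and angles between the fixed spaces of subgroups are a standard tool in the study of property~(T) \cite{EJ10}.

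On the algorithmic side, we adapt quantum walks on trees \cite{Bel13,Mon18}, analyzed through a pair of witnesses as for approximate span programs \cite{IJ19}. The alternating measurements are those of \cite{MW05}, in the form used for property testing in \cite{HLM17}.

\section{Preliminaries}

We write $[N] = \{1,\dots,N\}$ and $(N)_s = N(N-1)\cdots(N-s+1)$. For $x \in \F_2^s$, the Hamming weight is $\abs{x}$. The standard basis vectors are $e_1,\dots,e_s$, and $\ones$ is the all-ones vector. An unadorned $\norm{\cdot}$ is the Euclidean norm or the operator norm.

\subsection{Weyl Operators and Stabilizer States}

Let $W_x$, for $x \in \F_2^{2n}$, be the Hermitian Weyl (Pauli) operators. Any two pure states satisfy
\begin{equation}\label{eq:parseval}
\abs{\braket{\phi|\phi'}}^2 = 2^{-n}\sum_{x} \braket{\phi|W_x|\phi}\braket{\phi'|W_x|\phi'}.
\end{equation}
A pure state $\ket\phi$ is a stabilizer state exactly when $\weyl(\phi) \coloneqq \{x : \braket{\phi|W_x|\phi} = \pm 1\}$ has $2^n$ elements. In that case $\weyl(\phi)$ is a Lagrangian subspace, and all other expectations vanish. Each Lagrangian subspace arises from $2^n$ stabilizer states. Equivalently, the stabilizer states are those prepared from $\ket{0^n}$ by Hadamard, phase, and CNOT gates.

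\begin{fact}\label{fact:eta}
For a pure state $\ket\chi$, let $\eta(\chi) \coloneqq 2^{-n}\sum_x \braket{\chi|W_x|\chi}^6$. Then $\eta(\chi) \leq 1$, with equality only for stabilizer states.
\end{fact}
\begin{proof}
By \eqref{eq:parseval}, the squared expectations sum to $2^n$. Each is at most $1$, so $\eta(\chi) \leq 1$. Equality forces each of them to be $0$ or $1$, and then exactly $2^n$ are equal to $1$.
\end{proof}

\subsection{The Stochastic Orthogonal Group}

A computational basis state of $s$ copies of $n$ qubits can be written as $\ket{x_1,\dots,x_n}$, where $x_j \in \F_2^s$ lists the values of the $j$th qubit across the copies.

\begin{definition}[{\cite{GNW21}}]
Let $O_s$ be the group of $g \in \mathrm{GL}_s(\F_2)$ such that $\abs{gx} \equiv \abs{x} \pmod 4$ for all $x \in \F_2^s$. Define
\[
R(g)\ket{x_1,\dots,x_n} \coloneqq \ket{gx_1,\dots,gx_n}, \qquad \Pi_s \coloneqq \Ex_{g \in O_s} R(g), \qquad \Pi_0 \coloneqq 1.
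\]
\end{definition}

Thus $\Pi_s$ is the orthogonal projector onto the $O_s$-invariant vectors. Permutation matrices belong to $O_s$ and act by permuting the copies. For a tuple $S$ of $s$ distinct copies, we write $\Pi_S$ for $\Pi_s$ applied to those copies. If $S'$ extends $S$, then $\Pi_{S'}\Pi_S = \Pi_{S'}$, because $\Pi_S$ is an average over a subgroup.

The identity $\abs{x+y} \equiv \abs{x}+\abs{y}+2(x\cdot y) \pmod 4$ shows that $O_s$ preserves the dot product. Since $x \cdot \ones = x \cdot x$, it also fixes $\ones$. For $\abs{u} \equiv 2 \pmod 4$, the same identity shows that the involution
\[
T_u(x) \coloneqq x + (x\cdot u)u
\]
belongs to $O_s$.

\begin{fact}[{\cite{GNW21}}]\label{fact:invariance}
Every stabilizer state satisfies $\Pi_s\ket\phi^{\otimes s} = \ket\phi^{\otimes s}$. Moreover, on six copies, $R(T_{\ones}) = 2^{-n}\sum_x W_x^{\otimes 6}$.
\end{fact}
\begin{proof}
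Each $R(g)$ fixes the all-zeros state. It commutes with a CNOT, Hadamard, or phase gate applied to every copy, because $g$ preserves sums, dot products, and weights modulo $4$, respectively. This gives the first claim. Both sides of the second identity factor over the qubits, and for $n=1$,
\[
\tfrac12\big(I + X^{\otimes 6} + Y^{\otimes 6} + Z^{\otimes 6}\big) = \tfrac12(I+Z^{\otimes 6}) + X^{\otimes 6}\cdot\tfrac12(I-Z^{\otimes 6})
\]
flips all six bits exactly when their parity is odd.
\end{proof}

\begin{fact}\label{fact:orbit}
Let $s \geq 2$. The subgroup of $O_s$ fixing $e_s$ is $O_{s-1}$, and the orbit of $e_s$ is
\[
X_s \coloneqq \{x \in \F_2^s : \abs{x} \equiv 1 \ (\mathrm{mod}\ 4),\ x \neq \ones\}.
\]
Each $x \in X_s$ equals $g_xe_s$, where $g_x$ is the product of one $T_u$ and at most one transposition. For $s \geq 6$, we have $\abs{X_{s+1}} \geq \frac38 2^s$.
\end{fact}
\begin{proof}
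An element fixing $e_s$ preserves $e_s^\perp = \F_2^{s-1}$, which gives the first claim. The orbit lies in $X_s$ because $O_s$ preserves weights modulo $4$ and fixes $\ones$. Conversely, given $x \in X_s$, let $j$ be its first zero coordinate. Then $u = x+e_j$ has weight $2$ modulo $4$, and $T_ue_j = x$.

The number of vectors in $\F_2^{s+1}$ of weight $1$ modulo $4$ is $\frac14\sum_{j=0}^3 i^{-j}(1+i^j)^{s+1} \geq 2^{s-1}-2^{(s-1)/2}$. Hence $\abs{X_{s+1}} \geq 2^s(\frac12 - 2^{-(s+1)/2} - 2^{-s})$, which is at least $\frac38 2^s$ for $s \geq 6$.
\end{proof}

\subsection{The Symmetric Subspace}

We will use the ordinary quantum de Finetti theorem, but only in a limit with $n$ fixed. Its dependence on the dimension does not enter our bounds.

\begin{fact}[{\cite{CKMR07}}]\label{fact:definetti}
Let $\sigma$ be a state supported on the symmetric subspace of $(\mathbb{C}^D)^{\otimes s}$, and let $\sigma^{(r)}$ be its marginal on $r \leq s$ copies. There is a probability measure $\nu$ on pure states such that
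\[
\Big\lVert \sigma^{(r)} - \int \ketbra{\chi}{\chi}^{\otimes r}\,d\nu(\chi)\Big\rVert_1 \leq \frac{4Dr}{s}.
\]
\end{fact}

\section{The Algorithm}\label{sec:algorithm}

If $\eps_2 < \eps_1^2/2$, then raising $\eps_2$ to $\eps_1^2/2$ only makes the problem harder, and changes $\Delta$ and $N^\star$ by at most constant factors. In Sections~\ref{sec:algorithm}--\ref{sec:soundness} we therefore assume $\eps_2 \geq \eps_1^2/2$. Set
\begin{align*}
\beta &\coloneqq \frac{\eps_1+\eps_2}{2}, &
G &\coloneqq \prod_{j=0}^\infty\Big(1+\frac{11\cdot 2^{-j/2}}{\eps_2}\Big), &
t &\coloneqq \Big\lceil\frac{\log(10^4G/\beta)}{\log(\beta/\eps_2)}\Big\rceil,\\
\mu &\coloneqq \frac{1}{100\sqrt{tG}}, &
N &\coloneqq \Big\lceil\frac{4t(1-\eps_2)}{\Delta}+\frac{160\,\eps_1(1-\eps_2)}{\Delta^2}\Big\rceil, &
k &\coloneqq \Big\lceil\frac{400\,t}{\mu^2\beta}\Big\rceil.
\end{align*}
The algorithm takes $N$ copies, searches among subsets of size up to $t$, and runs for $k$ rounds.

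\begin{proposition}\label{prop:parameters}
We have $t < N = O(N^\star) = O(\Delta^{-2})$ and $k = 2^{O(\ell^2)}\poly(1/\Delta)$.
\end{proposition}
\begin{proof}
Since $\log(2/\eps_2) \leq 2\ell$, there are $O(\ell)$ factors of $G$ with $11 \cdot 2^{-j/2} > \eps_2$, and each is $2^{O(\ell)}$. The remaining factors have a bounded product. Thus $G = 2^{O(\ell^2)}$.

Let $r = \eps_1/\eps_2$. Then $\beta/\eps_2 \geq \sqrt r$ and $\log r \geq 1-1/r = \Delta/\eps_1$, so
\[
4\log(\beta/\eps_2) \geq 2\log r \geq (1+\log r)(1-1/r) \geq \lambda\Delta/\eps_1.
\]
It follows that $t = O(\ell^2\eps_1/(\lambda\Delta))$ and $N = O(N^\star)$. We have $N^\star = O(\Delta^{-2})$ because $\eps_1\ell^2 = O(1)$, and $N \geq 4t$ because $1-\eps_2 \geq \Delta$. Finally, $k = O(t^2G/\beta)$.
\end{proof}

For the analysis, fix a purification $\psi \in \calH$ of $\rho^{\otimes N}$. Here $\calH$ consists of the $N$ copies and a reference system, on which all our operators act trivially. For $0 \leq s \leq t$, let
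\[
\calK_s \coloneqq \bigoplus_{S}\ \ket{S}\otimes\calH,
\]
where $S$ runs over the $(N)_s$ ordered $s$-tuples of distinct elements of $[N]$. These tuples are the vertices at depth $s$ of a tree. We identify $\calH$ with the root summand $\calK_0$ of $\calK \coloneqq \calK_0\oplus\dots\oplus\calK_t$. One step down the tree is the contraction $A_s : \calK_{s-1}\to\calK_s$ given by
\[
A_s(\ket{S}\otimes v) \coloneqq \frac{1}{\sqrt{N-s+1}}\sum_{i \notin S}\ket{S,i}\otimes\Pi_{(S,i)}v.
\]

\begin{definition}
For $w = (w_0,\dots,w_t) \in \calK$, define $\Gamma w \in \calK_1\oplus\dots\oplus\calK_t\oplus\calK_t$ by
\[
\Gamma w \coloneqq \tfrac12\Big(\mu A_1w_0-\sqrt\beta\,w_1,\ \ A_2w_1-\sqrt\beta\,w_2,\ \ \dots,\ \ A_tw_{t-1}-\sqrt\beta\,w_t,\ \ t^{-1/2}w_t\Big).
\]
\end{definition}

The first $t$ components vanish when $w$ records the history of $w_0$ moving down the tree, rescaled by $\beta^{-1/2}$ at every step. The last component is then small if this rescaled history dies out. So $\Gamma$ compares the rate at which extensions succeed with the threshold $\beta$. The factor $\mu$ keeps most of the norm of such a history at the root.

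A \emph{block encoding} of an operator $A$ is a unitary $U$, using ancilla qubits, with $(\bra{0}\otimes I)U(\ket{0}\otimes I) = A$. Block encodings are closed under products, convex combinations, and control by another register (see, e.g., \cite{GSLW19}). We store the depth and the tuple in separate registers, use depth $t+1$ for the last component of $\Gamma w$, and extend $\Gamma$ by zero on the orthogonal complement of $\calK$.

\begin{lemma}\label{lem:encoding}
The operator $\Gamma$ has a block encoding with $n\cdot\poly(N)$ gates. In particular, $\norm{\Gamma} \leq 1$.
\end{lemma}
\begin{proof}
The elements $g_x$ of Fact~\ref{fact:orbit} represent the left cosets of $O_{s-1}$ in $O_s$. Hence $\Pi_1 = I$ and
\[
\Pi_s = \Big(\Ex_{x \in X_s}R(g_x)\Big)(\Pi_{s-1}\otimes I) \qquad (s \geq 2).
\]
The uniform superposition over $X_s$ can be prepared bit by bit with $\poly(s)$ gates, since the conditional distribution of a bit depends only on its position and on the weight so far. Controlled on $x$, the map $R(g_x)$ applies one reversible circuit of size $\poly(s)$ to each of $x_1,\dots,x_n$. This gives a block encoding of $\Pi_s$ with $n\cdot\poly(s)$ gates.

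To encode $A_s$, append a uniform superposition over $i \notin S$, move the copies listed in $(S,i)$ to the front by controlled swaps, apply the encoding of $\Pi_s$, and undo the swaps. Now write $\Gamma = \frac12(\Gamma_1-\Gamma_2)$. Controlled on the depth, $\Gamma_1$ applies one of $\mu A_1, A_2,\dots,A_t, t^{-1/2}I$, and it then increments the depth. The operator $\Gamma_2$ is $\sqrt\beta$ times the projector onto $\calK_1\oplus\dots\oplus\calK_t$. All the scalars lie in $[0,1]$, so each is encoded by rotating one ancilla. Checking that the depth and tuple registers are valid takes $\poly(N)$ gates.
\end{proof}

\begin{theorem}\label{thm:algorithm}
There is an algorithm that uses $N$ copies of $\rho$ and $nk\cdot\poly(N)$ gates, and rejects with probability exactly
\[
\norm{(I-\Gamma^\dagger\Gamma)^k\psi}^2.
\]
\end{theorem}
\begin{proof}
Let $U$ be the block encoding from Lemma~\ref{lem:encoding}, and let $Q$ project its ancillas onto $\ket{0}$. Start with the $N$ copies at the root and the ancillas in $\ket{0}$. Repeat the following $k$ times.
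\begin{enumerate}
\item Apply $U$ and measure $\{Q, I-Q\}$. If the outcome is $Q$, stop and accept.
\item Apply $U^\dagger$ and measure $\{Q,I-Q\}$. If the outcome is $I-Q$, stop and accept.
\end{enumerate}
Reject if no round accepts. A round that does not accept returns the ancillas to $\ket{0}$ and applies the operator $(\bra{0}\otimes I)U^\dagger(I-Q)U(\ket{0}\otimes I) = I-\Gamma^\dagger\Gamma$.
\end{proof}

\section{Completeness for Arbitrary Gaps}

Suppose that a stabilizer state $\ket\phi$ has $\braket{\phi|\rho|\phi} \geq \eps_1$. We will write most of $\psi$ as $\Gamma^\dagger z$ for a vector $z$ of controlled norm. This part of $\psi$ is then almost annihilated by $(I-\Gamma^\dagger\Gamma)^k$.

For $b \subseteq [N]$, let $P_b$ be the projector that applies $\ketbra{\phi}{\phi}$ to the copies in $b$ and $I-\ketbra{\phi}{\phi}$ to the others. These projectors are mutually orthogonal and sum to $I$. Call $b$ \emph{good} if $\abs{b} \geq \beta N+(1-\beta)t$, and put $P \coloneqq \sum_{b \text{ good}}P_b$.

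\begin{lemma}\label{lem:good}
$\norm{(I-P)\psi}^2 \leq 1/10$.
\end{lemma}
\begin{proof}
If $\{P_b\}$ is measured on $\psi$, then $\abs{b}$ is binomial with $N$ trials and success probability at least $\eps_1$. Since $(1-\beta)t \leq (1-\eps_2)t \leq N\Delta/4$, every set of size at least $N(\eps_1-\Delta/4)$ is good. By monotonicity in the success probability and Chebyshev's inequality, the outcome fails to be good with probability at most $16\eps_1(1-\eps_1)/(N\Delta^2) \leq 1/10$.
\end{proof}

\begin{lemma}\label{lem:flow}
There is a vector $z$ with $\Gamma^\dagger z = P\psi$ and $\norm{z}^2 \leq k/50$.
\end{lemma}
\begin{proof}
For good $b$ and $0 \leq j < t$, we have $\abs{b}-j \geq \beta(N-j)$. Therefore $\pi_s(b) \coloneqq (\abs{b})_s/(N)_s \geq \beta^s$ for all $s \leq t$. Define
\[
y_s \coloneqq \frac{\beta^{s/2}}{\sqrt{(N)_s}}\sum_{b \text{ good}}\frac{1}{\pi_s(b)}\sum_{S \subseteq b}\ket{S}\otimes P_b\psi \ \in \calK_s,
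\]
where the inner sum is over the $(\abs{b})_s$ ordered $s$-tuples of distinct elements of $b$. Then $y_0 = P\psi$. All the summands are orthogonal, so
\[
\norm{y_s}^2 = \sum_{b \text{ good}}\frac{\beta^s}{\pi_s(b)}\norm{P_b\psi}^2 \leq 1.
\]
By Fact~\ref{fact:invariance}, $\Pi_SP_b = P_b$ whenever $S \subseteq b$. Each $(s-1)$-tuple $S'$ in $b$ has $\abs{b}-s+1$ extensions in $b$, and hence
\[
A_s^\dagger y_s = \frac{\beta^{s/2}}{\sqrt{(N)_{s-1}}}\sum_{b \text{ good}}\frac{\abs{b}-s+1}{(N-s+1)\,\pi_s(b)}\sum_{S' \subseteq b}\ket{S'}\otimes P_b\psi = \sqrt\beta\,y_{s-1}.
\]
Let $y = (y_1,\dots,y_t,\sqrt{\beta t}\,y_t)$. The component of $2\Gamma^\dagger y$ at depth $0$ is $\mu A_1^\dagger y_1 = \mu\sqrt\beta\,P\psi$. At depth $1 \leq s<t$ it is $A_{s+1}^\dagger y_{s+1}-\sqrt\beta\,y_s = 0$, and at depth $t$ it is $t^{-1/2}\sqrt{\beta t}\,y_t-\sqrt\beta\,y_t = 0$. So $z = 2y/(\mu\sqrt\beta)$ satisfies $\Gamma^\dagger z = P\psi$ and $\norm{z}^2 \leq 8t/(\mu^2\beta) \leq k/50$.
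\end{proof}

\begin{corollary}\label{cor:completeness}
If $\calF(\rho) \geq \eps_1$, the algorithm rejects with probability less than $1/5$.
\end{corollary}
\begin{proof}
The singular value decomposition of $\Gamma$ gives
\[
\norm{(I-\Gamma^\dagger\Gamma)^k\Gamma^\dagger}^2 \leq \max_{0\leq x\leq 1}x(1-x)^{2k} \leq \frac1{2k}.
\]
By Lemmas~\ref{lem:good} and~\ref{lem:flow},
\[
\norm{(I-\Gamma^\dagger\Gamma)^k\psi} \leq \frac{\norm{z}}{\sqrt{2k}}+\norm{(I-P)\psi} \leq \frac1{10}+\frac{1}{\sqrt{10}} < \frac{1}{\sqrt5}. \qedhere
\]
\end{proof}

\section{Soundness for Arbitrary Gaps}\label{sec:soundness}

To prove \eqref{eq:intro}, imagine starting from $\sigma$ and adding copies of $\rho$ forever, conditioning each time on passing the next projection. The argument has three steps.
\begin{enumerate}
\item Adding two copies jointly is almost the same as adding each of them separately.
\item As a result, the conditional probability of passing drops by only $O(2^{-s/2})$ at step $s$.
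\item In the limit, this probability is at most $\calF(\rho)$.
\end{enumerate}
The rate of convergence in the last step may depend on $n$. This does no harm, because the drops are summable and their bound does not depend on $n$.

\begin{lemma}\label{lem:angle}
Let $s \geq 6$. On $s+2$ copies, let $\Pi' = \Pi_{(1,\dots,s,s+1)}$ and $\Pi'' = \Pi_{(1,\dots,s,s+2)}$. Then
\[
\norm{\Pi'\Pi''-\Pi_{s+2}} \leq 3\cdot 2^{-s/2}.
\]
\end{lemma}
\begin{proof}
By Fact~\ref{fact:orbit}, $\Pi'$ and $\Pi''$ are the averages over the subgroups of $O_{s+2}$ that fix $e_{s+2}$ and $e_{s+1}$, respectively. The operator in question is thus the image under $R$ of an element of the group algebra. Every irreducible representation occurs in the right regular representation on $L^2(O_{s+2})$, so it suffices to bound the norm there.

In that representation, the vectors fixed by the two subgroups are the functions of $x = ge_{s+2}$ and of $y = ge_{s+1}$, respectively. The vectors fixed by the whole group are the constants. The norm is therefore the maximum of
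\[
\Big\lvert\Ex_{g \in O_{s+2}}\overline{f(x)}\,h(y)\Big\rvert
\]
over $f,h : X_{s+2}\to\mathbb{C}$ with mean $0$ and mean square modulus $1$.

The vector $x$ is uniform on $X_{s+2}$. Given $x$, the vector $y$ is uniform on
\[
\{y \in X_{s+2} : x\cdot y = 0,\ x+y \neq \ones\},
\]
a set of size $\abs{X_{s+1}}$. For $x = e_{s+2}$ this is Fact~\ref{fact:orbit} applied to $O_{s+1}$. The general case follows because $O_{s+2}$ preserves $X_{s+2}$, the dot product, and $\ones$.

Define matrices indexed by $X_{s+2}$ as follows: $J_{xy} = 1$, $H_{xy} = (-1)^{x\cdot y}$, and $E_{xy}$ is the indicator of $x+y = \ones$. Since $x+y = \ones$ implies $x\cdot y = 0$, the indicator matrix of the allowed pairs is $\frac12J+\frac12H-E$. We have $Jh = 0$ and $\norm{E} \leq 1$. Also $\norm{H} \leq 2^{(s+2)/2}$, because $H$ is a submatrix of the Hadamard matrix of order $2^{s+2}$. Hence
\[
\Big\lvert\Ex_g\overline{f(x)}\,h(y)\Big\rvert = \frac{\abs{f^\dagger(\frac12H-E)h}}{\abs{X_{s+2}}\,\abs{X_{s+1}}} \leq \frac{2^{s/2}+1}{\abs{X_{s+1}}} \leq \frac{\frac98 2^{s/2}}{\frac38 2^s} = 3\cdot2^{-s/2}. \qedhere
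\]
\end{proof}

\begin{lemma}\label{lem:monotone}
Let $\sigma$ be a state on $s \geq 6$ copies with $r \coloneqq \tr(\Pi_{s+1}(\sigma\otimes\rho)) > 0$. Put $\sigma' \coloneqq \Pi_{s+1}(\sigma\otimes\rho)\Pi_{s+1}/r$ and $r' \coloneqq \tr(\Pi_{s+2}(\sigma'\otimes\rho))$. Then
\[
r' \geq r-3\cdot2^{-s/2}.
\]
\end{lemma}
\begin{proof}
Let $\omega = \sigma\otimes\rho\otimes\rho$. Then $\tr(\Pi'\omega) = \tr(\Pi''\omega) = r$. Since $\Pi_{s+2} = \Pi'\Pi_{s+2}\Pi'$, we also have $\tr(\Pi_{s+2}\omega) = rr'$.

Expand $\Pi_{s+1} = \sum_{a,b}M_{ab}\otimes\ketbra{a}{b}$ along its last copy, and let $M \coloneqq \sum_{a,b}\braket{b|\rho|a}M_{ab}$. This is a Hermitian operator on $s$ copies with $\tr(M\sigma) = r$. The last two copies in $\omega$ are independent, so
\[
\tr(\Pi'\Pi''\omega) = \sum_{a,b,c,d}\tr(M_{ab}M_{cd}\,\sigma)\braket{b|\rho|a}\braket{d|\rho|c} = \tr(M^2\sigma) \geq \tr(M\sigma)^2 = r^2.
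\]
The operator $B = \Pi'\Pi''-\Pi_{s+2}$ satisfies $B = \Pi'B\Pi''$. By Cauchy--Schwarz and Lemma~\ref{lem:angle},
\[
r^2-rr' \leq \tr(\Pi'B\Pi''\omega) \leq \norm{B}\sqrt{\tr(\Pi'\omega)\,\tr(\Pi''\omega)} \leq 3\cdot2^{-s/2}\,r.
\]
Dividing by $r$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:limit}
Fix $n$ and $\rho$. For each sufficiently large $s$, let $\sigma_s$ be a state supported on the range of $\Pi_s$. Then
\[
\limsup_{s\to\infty}\ \tr\big(\Pi_{s+1}(\sigma_s\otimes\rho)\big) \leq \calF(\rho).
\]
\end{lemma}
\begin{proof}
Let $\Pi^{\mathrm{sym}}_s$ be the projector onto the symmetric subspace. As $O_{s+1}$ contains the permutations,
\[
\Pi_{s+1} \preceq \Pi^{\mathrm{sym}}_{s+1} = \frac{1}{s+1}\Big(I+\sum_{i=1}^s\mathrm{SWAP}_{i,s+1}\Big)(\Pi^{\mathrm{sym}}_s\otimes I).
\]
The state $\sigma_s$ is supported on the symmetric subspace, so
\[
\tr\big(\Pi_{s+1}(\sigma_s\otimes\rho)\big) \leq \frac{1+s\,\tr(\sigma_s^{(1)}\rho)}{s+1}.
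\]
It remains to show that $\limsup_s\tr(\sigma_s^{(1)}\rho) \leq \calF(\rho)$.

Let $\nu_s$ be the measure that Fact~\ref{fact:definetti} gives for the six-copy marginal of $\sigma_s$. The element $T_{\ones} \in O_6 \subseteq O_s$ acts as the identity on the support of $\sigma_s$, so $\tr(R(T_{\ones})\sigma_s^{(6)}) = 1$. By Fact~\ref{fact:invariance}, it follows that $\int\eta\,d\nu_s\to1$.

Fix $\gamma>0$. The pure states with $\braket{\chi|\rho|\chi} \geq \calF(\rho)+\gamma$ form a compact set that contains no stabilizer state. By Fact~\ref{fact:eta}, $\eta$ is at most $1$ everywhere and is bounded away from $1$ on this set. The $\nu_s$-measure of the set therefore tends to $0$, and
\[
\tr(\sigma_s^{(1)}\rho) = \int\braket{\chi|\rho|\chi}\,d\nu_s(\chi)+o(1) \leq \calF(\rho)+\gamma+o(1).
\]
Since $\gamma$ was arbitrary, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:one-more}
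For every $n$-qubit state $\rho$, every $s \geq 0$, and every state $\sigma$ on $s$ copies,
\[
\tr\big(\Pi_{s+1}(\sigma\otimes\rho)\big) \leq \calF(\rho)+11\cdot2^{-s/2}.
\]
\end{theorem}
\begin{proof}
Call the left-hand side $r_s$, and suppose that $\bar r \coloneqq r_s-11\cdot2^{-s/2} > \calF(\rho)$. Since $r_s \leq 1$, this forces $s \geq 6$. Starting from $\sigma_s = \sigma$, define for $j \geq s$
\[
r_j \coloneqq \tr\big(\Pi_{j+1}(\sigma_j\otimes\rho)\big), \qquad \sigma_{j+1} \coloneqq \Pi_{j+1}(\sigma_j\otimes\rho)\Pi_{j+1}/r_j.
\]
By induction and Lemma~\ref{lem:monotone}, these are all well defined, and
\[
r_j \geq r_s-\sum_{i=s}^{j-1}3\cdot2^{-i/2} \geq r_s-\frac{3\cdot2^{-s/2}}{1-2^{-1/2}} \geq \bar r > 0.
\]
Thus $\limsup_j r_j \geq \bar r > \calF(\rho)$, contradicting Lemma~\ref{lem:limit}.
\end{proof}

\begin{corollary}\label{cor:moments}
For every state $\rho$ and every $s \geq 0$,
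\[
\calF(\rho)^s \leq \tr(\Pi_s\rho^{\otimes s}) \leq \prod_{j=0}^{s-1}\big(\calF(\rho)+11\cdot2^{-j/2}\big).
\]
In particular, if $\calF(\rho) \leq \eps_2$, then $\tr(\Pi_s\rho^{\otimes s}) \leq G\eps_2^s$.
\end{corollary}
\begin{proof}
The lower bound holds because $\Pi_s \succeq \ketbra{\phi}{\phi}^{\otimes s}$ for every stabilizer state $\ket\phi$. For the upper bound, apply Theorem~\ref{thm:one-more} to $\sigma \propto \Pi_j\rho^{\otimes j}\Pi_j$. Its left-hand side is then $\tr(\Pi_{j+1}\rho^{\otimes(j+1)})/\tr(\Pi_j\rho^{\otimes j})$, and the product of these ratios telescopes.
\end{proof}

We can now show that a far input is close to a vector that $\Gamma$ nearly annihilates.

\begin{corollary}\label{cor:soundness}
If $\calF(\rho) \leq \eps_2$, the algorithm rejects with probability greater than $9/10$.
\end{corollary}
\begin{proof}
Define $w \in \calK$ by $w_0 = \psi$ and, for $1 \leq s \leq t$,
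\[
w_s \coloneqq \mu\beta^{-s/2}A_s\cdots A_1\psi = \frac{\mu\beta^{-s/2}}{\sqrt{(N)_s}}\sum_S\ket{S}\otimes\Pi_S\psi.
\]
The second expression uses $\Pi_{(S,i)}\Pi_S = \Pi_{(S,i)}$. By Corollary~\ref{cor:moments},
\[
\norm{w_s}^2 = \mu^2\beta^{-s}\,\tr(\Pi_s\rho^{\otimes s}) \leq \mu^2G(\eps_2/\beta)^s.
\]
In particular, $\norm{w-\psi}^2 \leq \mu^2Gt = 10^{-4}$.

Only the last component of $\Gamma w$ is nonzero. We have $k \leq 401t/(\mu^2\beta)$, and the choice of $t$ gives $G(\eps_2/\beta)^t \leq 10^{-4}\beta$. Therefore
\[
2k\norm{\Gamma w}^2 = \frac{k}{2t}\norm{w_t}^2 \leq \frac{401}{2}\cdot10^{-4} < 0.03.
\]
Since $(1-x)^{2k} \geq 1-2kx$ on $[0,1]$, we get $\norm{(I-\Gamma^\dagger\Gamma)^kw}^2 \geq \norm{w}^2-0.03 \geq 0.97$. Hence
\[
\norm{(I-\Gamma^\dagger\Gamma)^k\psi} \geq \sqrt{0.97}-0.01 > \sqrt{0.9}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
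The algorithm of Theorem~\ref{thm:algorithm} is correct by Corollaries~\ref{cor:completeness} and~\ref{cor:soundness}. Proposition~\ref{prop:parameters} gives the stated number of copies and gates.
\end{proof}

\section{Optimality for Mixed States}

For the lower bound, we hide a random stabilizer state inside a nearly maximally mixed state and compute a second moment. The factor $\ell^2$ comes from the Gaussian tail in the following standard count.

\begin{fact}\label{fact:intersection}
Let $\ket\phi$ and $\ket{\phi'}$ be independent, uniformly random $m$-qubit stabilizer states, and let $K \coloneqq \dim(\weyl(\phi)\cap\weyl(\phi'))$. Then $\abs{\braket{\phi|\phi'}}^2 \leq 2^{K-m}$, and $\Pr[K \geq d] \leq 4\cdot2^{-d^2/2}$ for every integer $d \geq 0$.
\end{fact}
\begin{proof}
The first claim follows from \eqref{eq:parseval}. For the second, we may assume $d \leq m$. There are $\prod_{i=1}^m(2^i+1)$ Lagrangian subspaces of $\F_2^{2m}$. Those containing a given $d$-dimensional isotropic subspace $V$ correspond to the Lagrangian subspaces of $V^\perp/V$, where $V^\perp$ is the symplectic complement. So $\weyl(\phi')$ contains $V$ with probability
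\[
\prod_{i=m-d+1}^m(2^i+1)^{-1} \leq 2^{-d(m-d)-d^2/2}.
\]
Take a union bound over the $d$-dimensional subspaces of $\weyl(\phi)$, of which there are at most $4\cdot2^{d(m-d)}$.
\end{proof}

Let $2^{-n} \leq \eps_2<\eps_1 \leq 1$ and $m \coloneqq \lceil\log(1/\eps_2)\rceil-1$. Then $0 \leq m \leq n-1$ and $\frac12 \leq 2^m\eps_2<1$. On $m+1$ qubits, define
\[
\rho_0 \coloneqq \big(\eps_2\ketbra{0}{0}+(2^{-m}-\eps_2)\ketbra{1}{1}\big)\otimes I.
\]
For an $m$-qubit stabilizer state $\ket\phi$, define
\[
\Phi \coloneqq \ketbra{0}{0}\otimes\ketbra{\phi}{\phi}, \qquad \rho_\phi \coloneqq (1-q)\rho_0+q\,\Phi, \qquad q \coloneqq \frac{\Delta}{1-\eps_2}.
\]
The state $\rho_0$ is invertible and has largest eigenvalue $\eps_2$, so $\calF(\rho_0) \leq \eps_2$. Also $\rho_0\Phi = \Phi\rho_0 = \eps_2\Phi$, so $\calF(\rho_\phi) \geq \tr(\Phi\rho_\phi) = \eps_1$. Both bounds still hold after padding to $n$ qubits with $\ket{0}$'s. Consequently, if a tester uses $N$ copies (in this section $N$ is arbitrary), then for every distribution on $\ket\phi$,
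\begin{equation}\label{eq:distinguish}
\tfrac12\Big\lVert\Ex_\phi\rho_\phi^{\otimes N}-\rho_0^{\otimes N}\Big\rVert_1 \geq \tfrac13.
\end{equation}

\begin{lemma}\label{lem:second-moment}
For $0 \leq j \leq N$, let $\omega_j$ be the average of $\Phi^{\otimes S}\otimes\rho_0^{\otimes[N]\setminus S}$ over a uniformly random stabilizer state $\ket\phi$ and a uniformly random $j$-element set $S \subseteq [N]$. With $K$ as in Fact~\ref{fact:intersection},
\[
\norm{\omega_j-\omega_0}_1^2 \leq \Ex_K\Big(1+\frac{j}{N}2^{K+1}\Big)^j-1.
\]
\end{lemma}
\begin{proof}
The states $\omega_j$ and $\omega_0 = \rho_0^{\otimes N}$ commute. Cauchy--Schwarz in a common eigenbasis gives $\norm{\omega_j-\omega_0}_1^2 \leq \tr(\omega_j^2\omega_0^{-1})-1$.

Expand the square using independent pairs $(\phi,S)$ and $(\phi',S')$. Each copy in $S\cap S'$ contributes the factor
\[
Y \coloneqq \tr(\Phi\Phi'\rho_0^{-1}) = \abs{\braket{\phi|\phi'}}^2/\eps_2 \leq 2^{K+1},
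\]
and every other copy contributes $1$. Thus $\tr(\omega_j^2\omega_0^{-1}) = \Ex Y^{\abs{S\cap S'}}$. For fixed $\phi$, $\phi'$, and $S$,
\[
\Ex_{S'}Y^{\abs{S\cap S'}} \leq \Ex_{S'}(1+Y)^{\abs{S\cap S'}} = \sum_{T\subseteq S}Y^{\abs{T}}\Pr[T\subseteq S'] \leq \Big(1+\frac jNY\Big)^j,
\]
where the last step uses $\Pr[T\subseteq S'] \leq (j/N)^{\abs{T}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
First suppose $\eps_1>1/2$, so that $\ell^2/\lambda \leq 4$. Fix $\ket\phi = \ket{0^m}$. The states $\rho_0$ and $\rho_\phi$ are then diagonal, with Bhattacharyya coefficient
\[
a = \sqrt{\eps_1\eps_2}+\sqrt{(1-\eps_1)(1-\eps_2)} \geq 1-\frac{\Delta^2}{2\eps_1}-\frac{\Delta^2}{2(1-\eps_2)} \geq 1-\frac{\Delta^2}{\eps_1(1-\eps_2)}.
\]
The left-hand side of \eqref{eq:distinguish} is at most $\sqrt{1-a^{2N}} \leq \sqrt{2N(1-a)}$. Hence $N \geq \eps_1(1-\eps_2)/(18\Delta^2) = \Omega(N^\star)$.

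Now suppose $\eps_1 \leq 1/2$, so that $q \leq 2\Delta$, and take $\ket\phi$ uniformly at random. Assume that $N \leq cN^\star$ for a small constant $c>0$. We have $\Ex_\phi\rho_\phi^{\otimes N} = \Ex_j\omega_j$, where $j$ is binomial with parameters $N$ and $q$. By Markov's inequality, $j \leq 20\Delta N$ with probability at least $9/10$. For such $j$, Lemma~\ref{lem:second-moment} gives
\[
\norm{\omega_j-\omega_0}_1^2 \leq \Ex_K2^{h(K)}-1, \qquad\text{where}\quad h(d) \coloneqq \frac{20c\,\eps_1\ell^2}{\lambda\Delta}\log(1+40\Delta2^d).
\]
We claim that $h(d) \leq Cc(d+1)^2$ for all $0 \leq d \leq m$, with $C$ a universal constant. The inequality $\log(1+x) \leq 2x$ gives $h(d) \leq 1600c\,\ell^2\eps_12^d$, and we also have $2^d \leq 1/\eps_2$. There are three cases.
\begin{itemize}
\item If $d \leq \ell/2$, then $\ell^2\eps_12^d \leq 2\ell^22^{-\ell/2} = O(1)$, so $h(d) = O(c)$.
\item If $d>\ell/2$ and $\eps_2 \geq \eps_1/2$, then $\eps_12^d \leq 2$, so $h(d) = O(c\ell^2) = O(cd^2)$.
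\item If $d>\ell/2$ and $\eps_2<\eps_1/2$, then $\eps_1/\Delta \leq 2$ and
\[
\log(1+40\Delta2^d) \leq \min\{d+6,\ \log(2\eps_1/\eps_2)+5\}.
\]
When $\lambda = \ell$, the first bound gives $h(d) \leq 40c\,\ell(d+6)$. Otherwise $\lambda = \log(2\eps_1/\eps_2)$, and the second gives $h(d) \leq 240c\,\ell^2$. Both are $O(cd^2)$.
\end{itemize}
This proves the claim. By Fact~\ref{fact:intersection},
\[
\norm{\omega_j-\omega_0}_1^2 \leq \sum_{d=0}^\infty4\cdot2^{-d^2/2}\big(2^{Cc(d+1)^2}-1\big).
\]
By dominated convergence, this is at most $1/100$ once $c$ is a sufficiently small universal constant. The left-hand side of \eqref{eq:distinguish} is then at most $\frac1{10}+\frac1{20}<\frac13$, a contradiction.
\end{proof}

\section{Conclusion}

Theorem~\ref{thm:main} settles the number of copies needed for tolerant stabilizer testing with mixed inputs, at all thresholds and all system sizes. Appendix~\ref{app:estimation} turns the tester into the estimator of Corollary~\ref{cor:estimation}.

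Two questions remain. First, our hard instances are mixed, so we do not know whether the whole factor $\ell^2/\lambda$ is needed for pure inputs. Second, the running time contains the quasipolynomial factor $G$. Whether stabilizer fidelity can be estimated in time $\poly(n,1/\eps)$, as asked in \cite{BCDG26}, is not answered here.

\appendix

\section{Estimating the Stabilizer Fidelity of Mixed States}\label{app:estimation}

The estimator is a noisy binary search. Its early stages are cheap, so they can be repeated many times, and this avoids a logarithmic overhead.

\begin{proof}[Proof of Corollary~\ref{cor:estimation}]
Maintain an interval $[a,b]$, initially $[0,1]$, through stages $i = 0,\dots,L-1$, where $L = \lceil\log_{3/2}(1/\eps)\rceil$. At each stage, run the tester with
\[
\eps_2 = a+\tfrac13(b-a), \qquad \eps_1 = a+\tfrac23(b-a).
\]
Replace the interval by $[\eps_2,b]$ if it accepts, and by $[a,\eps_1]$ if it rejects. When $\eps_2<\calF(\rho)<\eps_1$, both choices contain $\calF(\rho)$. Otherwise the promise holds, and a correct answer keeps $\calF(\rho)$ in the interval. The final interval has length at most $\eps$, and we output any point in it.

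At stage $i$, take the majority of $O(L-i)$ independent runs, so that the error probability is at most $2^{-(L-i)}/3$. The total error probability is then at most $1/3$. The gap at stage $i$ is $\Delta = \frac13(2/3)^i$, and each run uses $O(\Delta^{-2})$ copies. The total number of copies is
\[
\sum_{i=0}^{L-1}O\big((L-i)(9/4)^i\big) = O\big((9/4)^L\big) = O(1/\eps^2).
\]
Every run has $\eps_1 \geq \Delta = \Omega(\eps)$, which gives the stated time.

For the lower bound, an estimator with error $\eps$ solves Problem~\ref{prob:main} with $\eps_2 = \frac12$ and $\eps_1 = \frac12+3\eps$. By Theorem~\ref{thm:main}(ii), it needs $\Omega(1/\eps^2)$ copies.
\end{proof}

\end{document}
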